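# The Exact Price of Re-Solving in Constrained Min-Max LQC

Claude

*Autonomous unpublished manuscript*

***Abstract*—Bertsimas and Brown control a linear system by minimizing the worst-case quadratic cost over a ball of disturbances and re-solving at every stage. We ask what re-solving does to the worst-case value certified at the start. We consider sum-of-squares costs, convex control constraints, and continuous rules that set the radius from the disturbance energy observed so far. For every rule that never discards a scenario it once allowed, we determine the exact worst-case closed-loop cost over all horizons and time-varying systems. With a fixed radius, disturbances in the ball can exceed the certificate by a factor of at most 9/4, and this constant is sharp even without constraints. Using the remaining energy budget preserves the certificate inside the ball but gives no uniform bound outside it. Using the absolute value of that budget also preserves the certificate, and has closed-loop gain at most twice the open-loop gain. No rule of the above type improves this factor. The second-order cone approximation of Bertsimas and Brown is within 4/3 of the exact problem in open loop, yet its worst-case loss over $N$ stages of fixed-radius re-solving is $(1+o(1))\sqrt N$.**

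***Index Terms*—Control with constraints, linear-quadratic control, robust optimization, time consistency.**

## I. Introduction

Bertsimas and Brown [1] proposed a tractable substitute for dynamic programming in constrained linear-quadratic control (LQC). One chooses the control sequence with the least worst-case cost over all disturbances $\|w\|\le\gamma$. This is a semidefinite program (SDP), for which they also give a cheaper second-order cone (SOCP) approximation. The optimal value $z^*$ certifies the plan. In operation, however, only the first control is applied, and the problem is solved again from the new state with the same radius. The guarantees of [1] concern the plan, and the feedback law is studied by simulation.

For expected costs, re-solving cannot hurt, because the tail of the old plan remains feasible [2]. For a ball, this argument breaks down. Each new problem gives the disturbance a fresh budget, and the controller may spend real effort against scenarios that the original ball excluded. Such time inconsistency is familiar in robust optimization [3], [4]. The usual remedy is to track the remaining budget, as in the unconstrained minimax regulators of [5], [6]. Other predictive controllers obtain a gain bound by optimizing over feedback policies with suitable terminal conditions [7]. As for the scheme of [1] itself, Banjac *et al.* [8] showed that its SDP has an exact SOCP reformulation. We know of no earlier bound on what re-solving costs relative to $z^*$.

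In this paper we compute that cost for a class of *radius rules*, which set the current radius to a continuous function $g$ of the energy observed so far. Let $\sigma$ be the open-loop gain from the disturbance to the square root of the cost. For sum-of-squares costs and convex control constraints, we obtain the following.

1) Suppose $t+g(t)^2$ is nondecreasing. Over all horizons and time-varying systems, the worst value of the square root of the closed-loop cost at disturbance energy $E$ is exactly
$$\sqrt{z^*}+\sigma\Big(g(E)-g(0)+\int_0^E\frac{dt}{2g(t)}\Big).$$
For the fixed radius of [1], the loss inside the ball is a sharp factor of $9/4$.

2) The rule $g(t)=\sqrt{|\gamma^2-t|}$ retains the certificate inside the ball and has closed-loop gain at most $2\sigma$. No radius rule guarantees a smaller multiple of $\sigma$.

3) The SOCP approximation of [1] loses a factor of $4/3$ in open loop, but a factor of $(1+o(1))\sqrt N$ when re-solved with a fixed radius. The usual remedy does not remove this order of growth.

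4) Under normal noise we obtain closed-loop tail bounds. With constraints and a fixed radius, such bounds cannot be free of the dimension.

The upper bound in 1) is elementary. The main work is to show that it cannot be improved for any rule, even in unconstrained problems.

Section II describes the model. Section III proves the exact formula, and Section IV uses it to choose the radius. Section V treats the SOCP approximation, Section VI treats normal noise, and Section VII concludes.

## II. Problem Statement and Preliminaries

### A. The Open-Loop Problem

An *instance* consists of a system
$$x_{k+1}=A_kx_k+B_ku_k+C_kw_k,\qquad k=0,\dots,N-1,$$
a known state $x_0$, a nonempty closed convex set $\mathcal U$ of control sequences, and a cost
$$J(u,w)=\sum_{k=1}^N(x_k-\bar x_k)^TQ_k(x_k-\bar x_k)+\sum_{k=0}^{N-1}(u_k-\bar u_k)^TR_k(u_k-\bar u_k),$$
with $Q_k\succeq0$ and $R_k\succ0$. Up to a constant, this is the cost of [1] with the linear state terms in the range of $Q_k$. State constraints that are recomputed at each stage are not part of our model.

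Eliminating the states gives
$$J(u,w)=\|a+Mu+Gw\|^2$$
with $M$ injective. Norms are Euclidean or spectral. The *open-loop gain* is $\sigma=\|G\|$, and the *certificate* is
$$z^*=\min_{u\in\mathcal U}\ \max_{\|w\|\le\gamma}J(u,w).$$
Comparing $w$ with $-w$ shows that $\sqrt{z^*}\ge\sigma\gamma$.

### B. Re-Solving

Let $P_k$ be the projection onto the first $k$ stages, and let $\bar P_k=I-P_k$. We assume that past disturbances are observed.

*Definition 1:* A *radius rule* is a continuous function $g:[0,\infty)\to[0,\infty)$. Its initial radius is $\gamma=g(0)$. It is *admissible* if $t+g(t)^2$ is nondecreasing.

Admissibility says that the total energy regarded as possible never decreases. At stage $k$ the controller sets $\gamma_k=g(\|P_kw\|^2)$ and solves
$$V_k=\min_{u\in\mathcal U_k}\ \max_{v=\bar P_kv,\ \|v\|\le\gamma_k}\|a+Mu+G(P_kw+v)\|. \tag{1}$$
Here $\mathcal U_k$ consists of the sequences in $\mathcal U$ that agree with the controls already applied. The squared objective is strongly convex, so the minimizer is unique. Its $k$th component is applied. We write $J_g(w)$ for the resulting cost, so that $V_0^2=z^*$ and $V_N^2=J_g(w)$. The scheme of [1] is $g\equiv\gamma$.

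*Example 1:* Let $N=2$, $g\equiv1$, and
$$J=u_0^2+u_1^2+(2w_0+2u_1)^2+(w_0+w_1-5u_1)^2 .$$
The initial plan is $u=0$, with $z^*=3+\sqrt5<5.24$. After $w_0=1$, the controller minimizes $u_1^2+(2+2u_1)^2+(|1-5u_1|+1)^2$ and chooses $u_1=1/5$. If $w_1=0$, the cost is $5.8$. The certificate fails although $\|w\|=1$.

### C. Two Classical Results

The $\mathcal S$-lemma (see [1, Lemma 2]) gives, for $\|G\|=1$,
$$\max_{\|w\|\le1}\|y+Gw\|^2=\inf_{\lambda>1}\big\{\lambda+y^T(I-GG^T/\lambda)^{-1}y\big\}. \tag{2}$$

Let $T$ be the $n\times n$ matrix with $T_{ij}=1/(i-j)$ for $i>j$ and zeros elsewhere. Hilbert's inequality [9] and a direct summation give
$$\|T-T^T\|\le\pi,\qquad \mathbf 1^TT\mathbf 1\ge n(\log n-1). \tag{3}$$
Thus a strictly triangular matrix can be nearly symmetric relative to its norm. This phenomenon is classical [10], [11].

## III. The Exact Price of Re-Solving

With the convention $1/0=\infty$, define
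$$\Psi_g(E)=g(E)-g(0)+\int_0^E\frac{dt}{2g(t)} .$$

*Theorem 1:* Let $g$ be a radius rule.

a) If $g$ is admissible, then for every instance with $\sigma>0$ and every $w$ with $\|w\|^2\le E$,
$$\sqrt{J_g(w)}\le\sqrt{z^*}+\sigma\Psi_g(E).$$

b) Let $z,\sigma>0$ satisfy $\sqrt z\ge\sigma g(0)$, and let $E\ge0$. The supremum of $\sqrt{J_g(w)}$ over all unconstrained instances with $z^*\le z$ and $\|G\|\le\sigma$, and all $\|w\|^2\le E$, is at least $\sqrt z+\sigma\Psi_g(E)$.

For admissible rules, the two bounds coincide.

### A. The Upper Bound

*Proof of Theorem 1a):* We may assume $\Psi_g(E)<\infty$. Let $t\le t'\le E$. Admissibility gives $g(\tau)^2\le g(t')^2+t'-\tau$ for $\tau\le t'$. Integrating $1/(2g)$ over $[t,t']$, we obtain
$$0\le\sqrt{g(t')^2+t'-t}-g(t)\le\Psi_g(t')-\Psi_g(t). \tag{4}$$
In particular, $\Psi_g$ is nondecreasing.

The plan of stage $k$ is feasible at stage $k+1$. Every scenario considered at stage $k+1$ has norm at most $\rho=(\gamma_{k+1}^2+\|w_k\|^2)^{1/2}$ on the stages from $k$ onward, and $\rho\ge\gamma_k$ by (4). Such a scenario is within distance $\rho-\gamma_k$ of one considered at stage $k$. Hence
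$$V_{k+1}\le V_k+\sigma(\rho-\gamma_k).$$
Apply (4) with $t=\|P_kw\|^2$ and $t'=\|P_{k+1}w\|^2$, and sum over $k$. □

### B. A Weak Channel With a Strong Response

The lower bound rests on a disturbance channel that is negligible in open loop but provokes a large reaction from the controller. We first record an optimality condition.

*Lemma 1:* Let $\Pi$ be an orthogonal projection, and let $\lambda>0$ satisfy $\lambda\ge\|\Gamma\|^2$. Suppose $\zeta=\Pi\zeta$ and $v=\Gamma^T\zeta/\lambda$. Then $y=\zeta-\Gamma v$ is the unique minimizer of $\max_{\|v'\|\le\|v\|}\|y'+\Gamma v'\|$ over all $y'$ with $\Pi y'=\Pi y$.

*Proof:* For $\|v'\|\le\|v\|$,
$$\|y+\Gamma v'\|^2\le\|\zeta\|^2+2\lambda v^T(v'-v)+\lambda\|v'-v\|^2\le\|\zeta\|^2 .$$
For feasible $y'$, we have $\|y'+\Gamma v\|^2=\|\zeta\|^2+\|y'-y\|^2$. □

Now let $H$ be $n\times n$ with $\|H\|<1$, and let $P_i$ project onto the first $i$ coordinates. Given $\omega\in\mathbb R^n$, define $p^i,u^i$ for $i=0,\dots,n$ by
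$$p^i=u^i+H(P_i\omega+\bar P_iH^Tp^i),\qquad \bar P_ip^i=0,\qquad P_iu^i=P_iu^{i-1}, \tag{5}$$
the last condition being void for $i=0$. Each step has a unique solution, because $I-P_iH\bar P_iH^TP_i$ is invertible. This recursion describes re-solving for the cost $\|u+H\omega\|^2$ with the multiplier $\lambda$ frozen at $1$.

*Lemma 2:* For every $\epsilon\in(0,1)$ there are $n$, a matrix $H$ with $\|H\|\le\epsilon$, and a matrix $X$ with $1-\epsilon\le\|X\|<1$, such that (5) gives $p^n=X\omega$ for all $\omega$.

*Proof:* Let $Y=T/\|T\|$. By (3), $\|Y-Y^T\|\to0$ as $n\to\infty$. The function $\phi(t)=2/(1+\sqrt{1+4t})$ satisfies $1-t\phi(t)^2=\phi(t)$. For $c>0$, put
$$U=cY^T,\qquad X=U\phi(U^TU).$$
Then $I-X^TX=\phi(U^TU)\succ0$, so
$$X=U(I-X^TX),\qquad \|X\|^2=1-\phi(c^2).$$
Fix $c$ so large that $\|X\|\ge1-\epsilon$.

Choose a polynomial $\psi$ within $\epsilon/(2c)$ of $\phi$ on $[0,c^2]$. The matrix $L=cY\psi(c^2Y^2)$ is strictly lower triangular. We have $\|X-U\psi(U^TU)\|\le\epsilon/2$, and $\|U\psi(U^TU)-L\|\to0$ as $n\to\infty$. So $H=X-L$ has norm at most $\epsilon$ for large $n$.

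Define $\omega^i$ by $P_i\omega^i=P_i\omega$ and $\bar P_i(I-X^TX)\omega^i=0$. We claim that $p^i=X\omega^i$ and $u^i=L\omega^i$ solve (5). Since $U$ is upper triangular, $p^i=U(I-X^TX)\omega^i$ satisfies $\bar P_ip^i=0$. Since $L^T$ is upper triangular,
$$\bar P_iH^Tp^i=\bar P_iX^TX\omega^i=\bar P_i\omega^i .$$
The right side of the first equation in (5) is therefore $L\omega^i+H\omega^i=p^i$. Finally, $P_iL=P_iLP_{i-1}$ gives $P_iu^i=P_iu^{i-1}$. As $\omega^n=\omega$, the result follows. □

The triangularity of $X(I-X^TX)^{-1}$ is the known characterization of the central, or maximum-entropy, completion [12], [13]. Lemma 2 shows that this completion can have norm near one when another completion has norm near zero.

### C. The Lower Bound

By scaling the cost, we take $\sigma=1$. We first construct instances with $A_k=I$ and $J=\|x_N\|^2$. Control penalties are restored at the end.

The idea is to threaten the whole state with a disturbance that never arrives. The threat keeps the controller's multiplier high, and the channel of Lemma 2 then turns each surprise into cost. In a first phase the surprise is the actual disturbance. In a second phase it is the failure of the threat to materialize.

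*Constants.* Fix $\delta\in(0,1)$ and set
$$r_0=\sqrt z-g(0)+\delta,\qquad \bar\gamma=1+\max_{[0,E]}g,\qquad \bar r=r_0+\frac{E}{2\delta}+\bar\gamma,$$
$$\mu_-=r_0\sqrt\delta/\bar\gamma,\qquad \mu_+=\bar r/\delta .$$
Choose $\epsilon\in(0,\delta]$ with
$$2\epsilon\sqrt{\mu_+}+\epsilon^2\mu_+\le\min\{\delta,\mu_-/4\}.$$
This implies $\epsilon^2\le1/4$. Take $n,H,X$ from Lemma 2, and a unit vector $f$ with $\|Xf\|=\|X\|=:\theta\ge1-\delta$.

*Blocks.* The state space is $\mathbb R\oplus\mathbb R^n\oplus\dots\oplus\mathbb R^n$, with one copy of $\mathbb R^n$ for each block. Let $\iota_j$ be the inclusion of the $j$th copy, and let $x_0=(r_0,0,\dots,0)$. Block $j$ has parameters $\beta_j\ge0$ and $\mu_j\in[\mu_-,\mu_+]$, and a unit vector $d_j$ in the earlier summands. It consists of the following stages.

- An opening stage has no control and has disturbance matrix $\beta_j(I-d_jd_j^T)$.
- Then come $n$ working stages, each with a scalar control and a scalar disturbance. Collected into $u,w\in\mathbb R^n$, these add $\iota_ju+D_jw$ to the state, where
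$$D_j=\sqrt{\mu_j}\,\iota_jH+\beta_jd_jf^T .$$

We require $\sum_j\beta_j^2\le1-\delta$ and put $s_j=1-\sum_{l<j}\beta_l^2$. A final stage has no control and has disturbance matrix $(1-\sum_j\beta_j^2)^{1/2}I$. We also allow *idle* stages, with $B_k=C_k=0$, between blocks.

Write $G=G'+G''$, where $G''$ collects the terms containing $H$. Then $\|G''\|\le\epsilon\sqrt{\mu_+}$. The columns of $G'$ from block $j$ onward form a matrix whose product with its transpose is $s_jI$. Consequently $\|G\|^2\le1+\delta$, and the columns of $G$ from block $j$ onward form a matrix of squared norm at most $s_j+\mu_-/4$.

*Lemma 3:* Consider one block and drop its index. Suppose that it starts from the state $rd$, with $r\in[r_0,\bar r]$, and that the energy $t$ observed so far satisfies $\rho:=g(t)\ge\delta$. Let $\mu=r\sqrt s/\rho$. Let the opening disturbance be zero and the working disturbance be $w=\alpha f$, where $\alpha\ge0$, $\alpha\beta=0$, and $t+\alpha^2\le E$.

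For small $h=\alpha+\beta$, the state at the end of the block does not depend on the $\mu_l,d_l$ of later blocks. Its norm is at least $r$ and equals
$$r+\frac{\theta^2}{2}\Big(\frac{\sqrt s}{\rho}\,\alpha^2+\frac{\rho}{\sqrt s}\,\beta^2\Big)+o(h^2). \tag{6}$$
The error is uniform in $r,s,t$ and in the number of blocks.

*Proof:* Suppose that $i<n$ working stages are complete. Write $P=P_i$, $\bar P=\bar P_i$, and $s'=s-\beta^2$. The current radius is $\rho_i=\rho+o(1)$, by uniform continuity of $g$ on $[0,E]$. The controls $Pu$ are fixed, and inductively they are $O(h)$. We look for scalars $\nu,\kappa$ and vectors $p,q,\bar Pu$ with
$$\kappa=r+\beta f^T(Pw+q), \tag{7}$$
$$p=u+\sqrt\mu H(Pw+q),\qquad \bar Pp=0, \tag{8}$$
$$\nu q=\bar P(\sqrt\mu H^Tp+\beta\kappa f), \tag{9}$$
$$\|q\|^2+s'(\kappa^2+\|p\|^2)/\nu^2=\rho_i^2. \tag{10}$$

Fix $\nu\in[\mu/2,2\mu]$. Eliminating $\kappa$ and $p$ from (9) leaves a linear system for $q$ with right side $O(h)$ and matrix
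$$\nu I-\mu\bar PH^TPH\bar P-\beta^2\bar Pff^T\bar P\succeq(\mu/4-\beta^2)I .$$
So (7)–(9) have a solution that is continuous in $\nu$, with $p,q,u=O(h)$ and $\kappa=r+O(h^2)$. The left side of (10) is then $\rho^2\mu^2/\nu^2+O(h^2)$. By the intermediate value theorem, (10) holds for some $\nu=\mu+o(1)$.

We check that this $u$ is the controller's plan for the block. The remaining disturbances act through $\Gamma=[D\bar P,\ \tilde G]$, where $\tilde G$ contains the columns after the block. Put
$$\lambda=\nu+s',\qquad \zeta=\frac\lambda\nu(\kappa d+\iota p),\qquad v=\Gamma^T\zeta/\lambda .$$
For small $h$ we have $\lambda\ge s+\mu_-/4\ge\|\Gamma\|^2$. The vector $\zeta$ is supported on the coordinates that the remaining controls cannot move. In particular it vanishes on later summands, so $\|\tilde G^T\zeta\|^2=s'\|\zeta\|^2$, and $\tilde G\tilde G^T\zeta-s'\zeta$ lies in later summands.

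By (9), the first part of $v$ is $q$. By (10), $\|v\|=\rho_i$. By (7) and (8), up to a vector in later summands,
$$\zeta-\Gamma v=\kappa d+\iota p-Dq=rd+\iota u+DPw .$$
This is the nominal terminal state under a plan whose controls in the block are $u$. By Lemma 1, that plan is the optimal one. Equations (7)–(10) do not involve later blocks, which proves the independence claim.

It remains to compute the outcome. Put
$$b=\beta r/\mu=\beta\rho/\sqrt s,\qquad \omega=\sqrt\mu(\alpha-b)f,\qquad \tilde u=u+\sqrt\mu\,bHf .$$
Equation (9) gives $\sqrt\mu\,q=\bar P(H^Tp+\sqrt\mu\,bf)+o(h)$. Substituting in (8),
$$p=\tilde u+H(P\omega+\bar PH^Tp)+o(h).$$
At the end of the block the state is $\kappa d+\iota p$, where (7) and (8) hold with $P=I$ and $q=0$. The last display holds there too.

Thus $p$ and $\tilde u$ follow the fixed linear recursion (5), with errors $o(h)$ in each of its $n+1$ steps. By Lemma 2, the final $p$ is $X\omega+o(h)$. The final $\kappa$ is $r+\alpha\beta=r$. Since $\alpha b=0$, the squared norm of the final state is
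$$r^2+\theta^2\mu(\alpha^2+b^2)+o(h^2),$$
and (6) follows. All estimates are uniform, because $n$ and $H$ are fixed and $r,s,\rho,\mu$ range over fixed compact subsets of $(0,\infty)$. □

*Proof of Theorem 1b):* Let $Z=\{t\in[0,E]:g(t)=0\}$. Suppose first that $Z$ has measure zero. Take a large integer $m$, and build the instance in two phases.

1) For $j=0,\dots,m-1$, let $t_j=jE/m$. If $g(t_j)\ge\delta$, use a block with $\alpha^2=E/m$ and $\beta=0$. Otherwise, spend energy $E/m$ in an idle stage.

2) If $g(E)\ge\delta$, append $m$ blocks with $\alpha=0$ and $\beta^2=(1-\delta)/m$.

The final disturbance is zero, so $\|w\|^2=E$. In each block, choose $d$ and $\mu$ as in Lemma 3 from the state at its start. This is not circular, by the independence claim of that lemma.

The errors in (6) sum to $o(1)$ as $m\to\infty$. The main terms sum to at most $E/(2\delta)+g(E)$. Hence the norm of the state stays in $[r_0,\bar r]$, and Lemma 3 applies throughout. By Fatou's lemma in the first phase and a Riemann sum in $s$ in the second,
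$$\liminf_{m\to\infty}\|x_N\|\ge r_0+(1-\delta)^2\Big[\int_{\{t\le E:\,g(t)>\delta\}}\frac{dt}{2g(t)}+(1-\sqrt\delta)\,g(E)\,\mathbb 1_{\{g(E)\ge\delta\}}\Big].$$
As $\delta\to0$, the right side tends to $\sqrt z+\Psi_g(E)$.

The plan $u=0$ shows that $\sqrt{z^*}\le r_0+\sqrt{1+\delta}\,g(0)$, which tends to $\sqrt z$. Also $\|G\|\le\sqrt{1+\delta}$. Multiplying the cost by a factor tending to one enforces $z^*\le z$ and $\|G\|\le1$ without changing the controls.

Now suppose that $Z$ has measure $\ell>0$. Choose $t_0<\dots<t_{n-1}$ in $Z$ and $t_n=E$, with all gaps at least $\ell/n$. Use the cost $\|u+(T^T-T)w/\pi\|^2$ with $w=\sqrt{\ell/n}\,\mathbf 1$. By (3), $\|G\|\le1$ and $z^*\le g(0)^2\le z$. Insert idle stages so that the observed energies at the $n$ decisions are $t_0,\dots,t_{n-1}$.

Every decision is then made with radius zero. The control $u_i$ cancels the effect of past disturbances on coordinate $i$, and the final state is $T^Tw/\pi$. Its norm is at least $\sqrt\ell(\log n-1)/\pi$, which is unbounded.

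Finally, in either construction, pad $B_k$ and $C_k$ with zero columns to constant sizes, and set $R_k=\tau I$. The padded controls are zero. Each stage objective is continuous in $\tau$ and in the past controls, and it is strongly convex in the effective controls, uniformly in $\tau\ge0$. By induction over the stages, the closed-loop controls converge as $\tau\downarrow0$ to those analyzed above. The bounds on $z^*$ and $\|G\|$ are unaffected. □

## IV. Choosing the Radius

We first apply Theorem 1 to the two rules already in use.

*Corollary 1:* Let $\gamma>0$ and $c\ge0$.

a) For the fixed radius $g\equiv\gamma$, the supremum of $J_g(w)/z^*$ over all instances with $z^*>0$ and all $\|w\|\le c\gamma$ is $(1+c^2/2)^2$. For $c=1$, it is $9/4$.

b) For the remaining-budget rule $g(t)=\sqrt{(\gamma^2-t)_+}$, this supremum is $1$ if $c\le1$ and $+\infty$ if $c>1$.

Both suprema are unchanged if only unconstrained instances are allowed.

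*Proof:* In a), $\Psi_g(E)=E/(2\gamma)$. In b), $\Psi_g(E)$ is zero for $E\le\gamma^2$ and infinite otherwise. For the upper bounds, use $\sigma\gamma\le\sqrt{z^*}$. (If $\sigma=0$, the plan never changes.) For the lower bounds, take $z=\sigma^2\gamma^2$ in Theorem 1b). □

The cost of any fixed plan is at most quadratic in $\|w\|$. Under fixed-radius re-solving, the worst-case cost is quartic. The remaining-budget rule, whose guarantee inside the ball is known, loses every uniform guarantee as soon as the budget is exceeded. One change repairs both defects.

*Theorem 2:* For $\gamma\ge0$, let $g^*(t)=\sqrt{|\gamma^2-t|}$.

a) For every instance and every $w$,
$$\sqrt{J_{g^*}(w)}\le\sqrt{z^*}+2\sigma\sqrt{(\|w\|^2-\gamma^2)_+}. \tag{11}$$

b) Let $g$ be any radius rule, admissible or not, and let $z,\sigma$ be as in Theorem 1b). Suppose that $\sqrt{J_g(w)}\le c+K\sigma\|w\|$ for all $w$ and all unconstrained instances with $z^*\le z$ and $\|G\|\le\sigma$. Then $K\ge2$.

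c) The rule $g^*$ is the only admissible rule with initial radius $\gamma$ that satisfies (11) on all instances.

*Proof:*

a) The rule is admissible, and integration gives $\Psi_{g^*}(E)=2\sqrt{(E-\gamma^2)_+}$.

b) Suppose that $K<2$. We may take $K>0$. Let $\Lambda(t)=\int_0^t d\tau/(2g(\tau))$. By Theorem 1b), $g(t)+\Lambda(t)\le c'+K\sqrt t$ for a constant $c'$. The inequality of arithmetic and geometric means gives, almost everywhere,
$$(\log\Lambda)'=\frac1{2g\Lambda}\ge\frac{2}{(c'+K\sqrt t)^2}.$$
Hence $\liminf_{t\to\infty}\log\Lambda(t)/\log t\ge2/K^2>1/2$. This contradicts $\Lambda(t)\le c'+K\sqrt t$.

c) Theorem 1b) gives $\Psi_g\le\Psi_{g^*}$. By (4), $g(t)^2+t=\gamma^2$ on $[0,\gamma^2]$, and $\Psi_g$ vanishes there. Shift the origin to $\gamma^2$, so that $g(t)+\Lambda(t)\le2\sqrt t$. The function $F(t)=\Lambda(t)/\sqrt t$ takes values in $(0,2]$, and almost everywhere
$$2tF'=\frac{\sqrt t}{g}-F\ge\frac1{2-F}-F\ge\frac{(1-F)^2}{2}.$$
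So $F$ is nondecreasing and $\int_0^\infty(1-F)^2\,dt/t<\infty$. Its limits at $0$ and $\infty$ must both be $1$. Therefore $F\equiv1$ and $g(t)=\sqrt t$. □

The new rule requires the same optimization at each stage as the old one. With $\gamma=0$ it has no parameter: the controller guards against as much future energy as it has already seen. Part b) concerns radius rules only. Controllers designed from the plant data, such as $H^\infty$ feedback, are outside its scope.

## V. The SOCP Approximation in Closed Loop

In our notation, the approximation of [1, Theorem 5] is
$$z_S=\min_{u\in\mathcal U}\ \|y\|^2+2\gamma\|G^Ty\|+\gamma^2\sigma^2,\qquad y=a+Mu .$$
When it is re-solved, the controller minimizes
$$\|y\|^2+2\gamma_k\|\bar P_kG^Ty\|,\qquad y=a+Mu+GP_kw, \tag{12}$$
over $\mathcal U_k$. We write $J_g^S(w)$ for the resulting cost. In open loop the approximation is very good.

*Proposition 1:* We have $z^*\le z_S\le\frac43z^*$, and $4/3$ is sharp.

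*Proof:* The first inequality is from [1]. The case $\gamma\sigma=0$ is trivial, so normalize $\gamma=\sigma=1$. For $\lambda>1$,
$$\|y\|^2+2\|G^Ty\|+1\le\tfrac43\lambda+y^T(I+3GG^T/\lambda)y .$$
Since $(1+3x)(1-x)\le4/3$ for all $x$, the second inequality follows from (2). For sharpness, take an ineffective control, $G=\operatorname{diag}(1,1/\sqrt3)$, and $a=(0,1/\sqrt3)$. Then $z_S=2$ and $z^*=3/2$. □

This accuracy does not survive re-solving.

*Theorem 3:* Let $\gamma>0$ and $N\ge2$.

a) For $g\equiv\gamma$, every $N$-stage instance, and all $\|w\|\le\gamma$,
$$J^S_g(w)\le(\sqrt N+N^{1/4}+3)\,z_S .$$

b) There is an unconstrained, time-invariant instance with two states and $z_S=z^*>0$, and a disturbance $\|w\|\le\gamma$, such that $J_g^S(w)=\frac14\sqrt{N-1}\,z^*$ for *every* admissible rule with initial radius $\gamma$.

c) There is an instance with three states, the constraint $u\ge0$, and $z_S=z^*>0$, and a disturbance $\|w\|\le\gamma$, such that for $g\equiv\gamma$,
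$$J^S_g(w)\ge\frac{N-1-\log N}{\sqrt{N-1}}\,z^* .$$

*Proof:*

a) The case $\sigma=0$ is trivial, so normalize $\gamma=\sigma=1$. Let $W_k$ be the optimal value of (12), attained at $y$. Then $W_0+1=z_S$ and $W_N=J_g^S(w)$. Let $G_k$ be the columns of $G$ for stage $k$.

An off-diagonal block of $G^TG$ is also a block of $G^TG-I/2$. Hence $\|\bar P_{k+1}G^TG_kw_k\|\le\|w_k\|/2$. By the Cauchy–Schwarz inequality,
$$2y^TG_kw_k+2\|\bar P_{k+1}G^Ty\|\le2\sqrt{1+\|w_k\|^2}\,\|\bar P_kG^Ty\|\le2\|\bar P_kG^Ty\|+\|w_k\|^2\|y\| .$$
Keeping the old plan therefore gives
$$W_{k+1}\le W_k+\|w_k\|^2(1+\sqrt{W_k})+\|w_k\| .$$
Sum over $k$, using $\sum_k\|w_k\|\le\sqrt N$ and $z_S\ge1$. The ratio $x=\max_kW_k/z_S$ satisfies $x\le1+\sqrt N+\sqrt x$, which implies the claim.

b) Let $w_k=(\xi_k,\eta_k)$, with $\xi_{-1}=0$, and let
$$J=\sum_{k=0}^{N-1}\Big[u_k^2+\tfrac12(\xi_{k-1}+\eta_k-b_ku_k)^2\Big]. \tag{13}$$
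The two states store $\xi_{k-1}$ and the last parenthesis. Here $a=0$ and $\sigma=1$, so $z^*=z_S=\gamma^2$.

In (12), all controls after stage $k$ are optimally zero, and $u_k$ minimizes
$$u^2+\tfrac12(\xi_{k-1}-b_ku)^2+\gamma_k|\xi_{k-1}-b_ku| . \tag{14}$$
Thus $u_k=\xi_{k-1}/b_k$ whenever $2|\xi_{k-1}|\le\gamma_kb_k^2$.

Take $\xi_k=\xi=\gamma/\sqrt{2(N-1)}$ for $0\le k\le N-2$, and let all other disturbances vanish. Admissibility gives $\gamma_k\ge\gamma/\sqrt2$. With $b_k^2=2\sqrt2\,\xi/\gamma$, the cost is $(N-1)\xi^2/b_k^2=\gamma^2\sqrt{N-1}/4$.

c) Add $(\sum_ku_k)^2$ to (13), impose $u\ge0$, and take $\xi=\gamma/\sqrt{N-1}$. Put $u_0=0$ and $b_0=1$. For $k\ge1$, define $u_k>0$ and $b_k$ by
$$2u_k(S_k+u_k)=\gamma\xi,\qquad S_k=\sum_{j\le k}u_j,\qquad b_k=\xi/u_k .$$
Later controls are again optimally zero, and (14) gains the term $(S_{k-1}+u)^2$. Since $2S_k+2u_k=\gamma b_k$, its minimizer is $u_k$.

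We have $S_k^2-S_{k-1}^2=\gamma\xi-3u_k^2$, so the cost is $(N-1)\gamma\xi-2\sum_ku_k^2$. The sequence $u_1,u_2,\dots$ decreases. Hence $S_k\ge ku_k$ and $2u_k^2\le\gamma\xi/(k+1)$. Summing gives the claim. □

By a) and c), the worst value of $J_g^S(w)/z_S$ inside the ball is $(1+o(1))\sqrt N$ for a fixed radius. The exact reformulation of [8] therefore offers more than a gain of $4/3$: in closed loop, it replaces $\sqrt N$ by $9/4$.

## VI. Probabilistic Guarantees in Closed Loop

We now let $w\sim\mathcal N(0,I)$, with $w_k\in\mathbb R^{n_w}$, as in [1, Section V].

*Corollary 2:* For every instance with $\sigma>0$, every admissible rule, and every $t\ge0$,
$$\mathbb P\Big(\sqrt{J_g(w)}>\sqrt{z^*}+\sigma\Psi_g(t)\Big)\le\mathbb P(\chi^2_{Nn_w}>t).$$

*Proof:* Apply Theorem 1a) on the event $\|w\|^2\le t$. □

The separation in Theorem 3 also occurs under normal noise. In (13), take the fixed radius $\gamma=\sqrt{3N}$ and $b_k^2=2/\gamma$. By (14),
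$$J_g^S\ge\frac\gamma2\sum_{k\le N-2}\xi_k^2\,\mathbb 1_{\{|\xi_k|\le1\}},$$
and each summand has mean greater than $0.19$. With probability tending to one, therefore, $J_g^S\ge\sqrt N z^*/20$, while exact re-solving gives $J_g\le\frac94z^*$.

Corollary 2 depends on the dimension $Nn_w$. The cost of a fixed plan, in contrast, has tail bounds that depend on $G$ only through its Frobenius norm $\|G\|_F$. The next result shows that some dependence on the dimension is unavoidable.

*Proposition 2:* Fix $g\equiv\gamma>0$. For every even $N$ there is an instance with $u\ge0$, $z^*=\gamma^2$, and $\|G\|_F=1$, whose open-loop plan has cost distributed as $\chi_1^2$, such that
$$\mathbb P\big(J_g\ge\gamma\sqrt N/64\big)\to1\qquad\text{as }N\to\infty .$$

*Proof:* Let $u_k=(u_k^+,u_k^-)\ge0$, $b^2=4\sqrt N/\gamma$, and $b_k=b(1+1/N)^{-k}$. Take
$$x_{k+1}=x_k+b_k(u_k^+-u_k^-)+w_k/\sqrt N,\qquad x_0=0,$$
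$$J=x_N^2+\Big(\sum_k(u_k^++u_k^-)\Big)^2+\frac1N\sum_k\|u_k\|^2 .$$
The open-loop plan is $u=0$, which gives the stated values. With probability tending to one,
$$N/4\le\sum_{k<N/2}|w_k|\le N/2 .$$
We claim that on this event the controller cancels $x_k=w_{k-1}/\sqrt N$ immediately, for $1\le k\le N/2$.

At stage $k$, the worst case of $x_N^2$ is $(|\hat x|+\gamma\sqrt{1-k/N})^2$, where $\hat x$ is the nominal terminal state. Immediate cancellation uses effort $v_k=|x_k|/b_k$. Let $S_k=\sum_{j\le k}v_j$. The multiplier associated with $\hat x=0$ has magnitude $\vartheta=2(S_k+v_k/N)/b_k$. The optimality conditions are
$$\vartheta b_j\le2S_k\quad(j>k),\qquad \vartheta\le2\gamma\sqrt{1-k/N}.$$
The first holds because $v_k\le S_k$. For the second, $b_k\ge b/\sqrt e$ gives $S_k\le\sqrt{eN}/(2b)$, and so $\vartheta\le4S_k/b_k\le e\gamma/2<\sqrt2\,\gamma$.

The claim follows by induction, and $J_g\ge S_{N/2}^2\ge N/(16b^2)=\gamma\sqrt N/64$. □

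## VII. Conclusion

For sum-of-squares costs and convex control constraints, the worst-case effect of re-solving is described by the single function $\Psi_g$. A fixed radius costs a factor of $9/4$ inside the ball. The rule $\sqrt{|\gamma^2-t|}$ removes this loss and attains the best gain guarantee available to a radius rule. These guarantees require solving the min-max problem exactly, since the SOCP approximation can lose a factor of order $\sqrt N$.

The instances that make Theorem 1 sharp are time-varying, with long horizons and many states. We have not determined the exact price for a fixed horizon, for a fixed state dimension, or for time-invariant systems.
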